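# Unbiased Rounding for Stochastic Fleet Composition with Metric Transfer Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a fleet composition problem in which vehicles can be hired, or transferred between depots, after demand is observed. Transfer costs form a symmetric metric. We prove that every fractional fleet can be rounded at random, up or down at each depot and without bias, so that its total size is also rounded up or down and its expected operating cost increases by at most an absolute constant factor. One random fleet achieves this for all integer demand vectors simultaneously. Hence the continuous relaxation has a constant integrality gap under arbitrarily correlated demand, with no loss in ownership cost and no violation of the fleet size limit or the depot limits. For an explicit list of scenarios, a rounding with this guarantee on average over the scenarios can be sampled in expected polynomial time. The constant is very large.

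**Keywords:** Fleet Composition, Stochastic Programming, Randomized Rounding, Integrality Gap

## 1. Introduction

A company with several depots must decide how many vehicles to keep at each one before its requirements are known. A depot that runs short can borrow from another depot or hire from outside. If fractional vehicles are allowed, this is a convex problem. The planner then needs to know whether its solution can be turned into a real fleet.

The tradeoff between owning and hiring goes back to Kirby [10]. Loxton, Lin, and Teo [13] studied a stochastic model with several vehicle classes and a limit on the total fleet size. Their classes cannot cover for one another, so the expected cost is separable. Their algorithm rests on the fact that a continuous minimizer in their recurrence can be rounded up or down without loss [13, Theorem 4.3].

Transfers destroy separability. Even with one request per period, the problem contains metric $k$-median. Constant-factor results are known for particular demand patterns. Charikar and Li [3] give a dependent rounding for single requests. Hajiaghayi et al. [9] treat fault-tolerant $k$-median, which corresponds to several requests at one location. Caragiannis et al. [2] obtain a factor of two when the requests are independent and identically distributed and their number equals the fleet size. Their argument copies a sampled demand vector, and it requires that no vehicle be idle.

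For general demand, the standard approach is to round along a random tree [6], as in [4]. This loses a factor logarithmic in the number of depots, and we know of no better published rounding bound. The same matching objective appears in chromatic clustering [5], where the constant-factor algorithm of [1] takes time exponential in the fleet size. Foussoul and Goyal [7] obtain polylogarithmic guarantees for a related distributionally robust inventory model.

In this paper, we replace the logarithmic rounding loss by an absolute constant, for every finite metric and every demand vector. The rounding is unbiased and uses no extra vehicles. The main difficulty is that different scenarios leave different parts of the fractional fleet idle, and a scenario's cost cannot pay for moving vehicles that it does not use. We therefore identify an idle reserve that the scenarios approximately share, and treat it separately. We use standard flow rounding (compare [8]), the correlated labeling of Kleinberg and Tardos [11], and the idea of gluing local objects along random partitions, as in Lee and Naor [12].

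## 2. Problem Formulation

Let there be $m$ depots, or vehicle classes. Let $d(i,k)$ be the cost of transferring a vehicle from $i$ to $k$ for one period. We assume that $d$ is a metric. Let $\beta_i\ge0$ be the variable cost of using a vehicle owned at $i$, and let $\gamma_k>0$ be the cost of hiring a vehicle for $k$. Hired vehicles can also be transferred, so we assume that $\gamma_k\le\gamma_i+d(i,k)$.

The *operating cost* of a fleet $p\in\mathbb R^m_+$ under demand $q\in\mathbb Z^m_+$ is

$$Q(q,p)=\min_{x,y\ge0}\Big\{\sum_{i,k}(\beta_i+d(i,k))x_{ik}+\sum_k\gamma_ky_k:\ \sum_kx_{ik}\le p_i,\ \ \sum_ix_{ik}+y_k=q_k\Big\}.$$

Let $q^1,\dots,q^n$ be the random demand vectors in the $n$ periods. They have finite means and are otherwise arbitrary. Let $\alpha_i(p_i)\ge0$ be the ownership cost at depot $i$, where $\alpha_i$ is convex and is linear between consecutive integers. Given non-negative integer limits $p_{\max}$, $\underline p_i$, and $\overline p_i$, the problem is

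$$\begin{aligned}\text{Minimize}\quad&\sum_{i=1}^m\alpha_i(p_i)+\sum_{j=1}^nE\,Q(q^j,p)\\ \text{subject to}\quad&\sum_ip_i\le p_{\max},\qquad \underline p_i\le p_i\le\overline p_i,\qquad p\in\mathbb Z^m_+ .\end{aligned}\tag{1}$$

The model in [13] is the case of linear ownership costs and prohibitive transfer costs.

An *unbiased rounding* of $p$ is a random vector $P$ such that

$$EP=p,\qquad P_i\in\{\lfloor p_i\rfloor,\lceil p_i\rceil\},\qquad \sum_iP_i\in\Big\{\Big\lfloor\sum_ip_i\Big\rfloor,\Big\lceil\sum_ip_i\Big\rceil\Big\}.$$

Our main result is the following.

**Theorem 2.1.** *There is an absolute constant $C$ such that, for all costs $d,\beta,\gamma$ as above and every $p\in\mathbb R^m_+$, the following statements hold.*

*(a) There is an unbiased rounding $P$ of $p$ with*
$$E\,Q(q,P)\le C\,Q(q,p)\qquad\text{for every }q\in\mathbb Z_+^m .$$

*(b) Given rational data and a finite list of demands $q_s$ with probabilities $\lambda_s$, one can sample in expected polynomial time an unbiased rounding $P$ with*
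$$E\sum_s\lambda_sQ(q_s,P)\le C\sum_s\lambda_sQ(q_s,p).$$

**Corollary 2.1.** *Suppose that a feasible solution of the continuous relaxation of Problem (1) has ownership cost $A^*$ and expected operating cost $Q^*$. Then Problem (1) has a solution of cost at most $A^*+CQ^*$.*

*Proof.* Every outcome of an unbiased rounding is feasible, and $E\alpha_i(P_i)=\alpha_i(p_i)$. Apply Theorem 2.1(a) and average over the demand. ∎

## 3. Preliminary Results

Let $(V,d)$ be a finite metric space, and let $B(x,t)$ denote an open ball. "Lipschitz" means 1-Lipschitz. For $a\in\mathbb R^V$, write $a(S)=\sum_{x\in S}a(x)$. A flow $f$ has cost $\sum|f_{xy}|d(x,y)$, and $\operatorname{div}f$ is its outflow minus its inflow.

For $q(V)\le p(V)$, and for a Lipschitz function $h\ge0$, define

$$\begin{aligned}M(q,p)&=\min\{\operatorname{cost}f:\ p-\operatorname{div}f\ge q\}&&=\max_{\varphi\ge0}\ \langle\varphi,q-p\rangle,\\ \|a\|_h&=\min\{\operatorname{cost}f+\langle h,|t|\rangle:\ a=\operatorname{div}f+t\}&&=\max_{|\varphi|\le h}\langle\varphi,a\rangle,\\ [a]_h&=\min\{\operatorname{cost}f+\langle h,t^+\rangle:\ a=\operatorname{div}f+t\}&&=\max_{0\le\varphi\le h}\langle\varphi,a\rangle.\end{aligned}$$

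The maxima are over Lipschitz functions, and the equalities are minimum-cost flow duality. If the vectors have entries in $\delta\mathbb Z$, then so does some optimal flow.

In the last two problems, an optimal flow can be chosen *direct*. This means that it is non-negative, sends at most $a^+(x)$ out of $x$, and sends at most $a^-(y)$ into $y$. Its arcs $(x,y)$ have length at most $h(x)+h(y)$ for $\|a\|_h$, and at most $h(x)$ for $[a]_h$. Both quantities are subadditive in $a$ and non-decreasing in $h$. Furthermore,

$$[a]_h\le\|a\|_h\le[a]_h+[-a]_h,\qquad [a]_h\le K[a]_{h/K}\quad(K\ge1).$$

We first recall flow rounding.

**Lemma 3.1.** *Let $f$ be a real flow on a directed graph, with divergences in $\delta\mathbb Z$. One can sample a flow $\tilde f$ with the same divergences and with $E\tilde f=f$, in which each value is rounded to an adjacent multiple of $\delta$. Multiples of $\delta$ are unchanged, and $E|f_e-\tilde f_e|\le2\operatorname{dist}(f_e,\delta\mathbb Z)$.*

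*Proof.* If some values lie outside $\delta\mathbb Z$, then their arcs contain an undirected cycle. Push flow around it until another value reaches $\delta\mathbb Z$, choosing the direction so that the expected change is zero. Repeat. The bound follows from the two-point distribution of $\tilde f_e$. ∎

The next result bounds the cost of cutting a flow.

**Lemma 3.2.** *Let $g\ge0$ be Lipschitz. Let $E$ denote integration against a finite measure on pairs $(\chi,h)$, where $\chi:V\to[0,1]$ and $h\ge0$ is Lipschitz. Suppose that, for all $x,y$,*
$$E\chi(x)\le\kappa,\qquad E\,\chi(x)h(x)\le\kappa g(x),\qquad E\,h(x)(\chi(x)-\chi(y))^+\le\kappa d(x,y).$$
*Then $E\|\chi a\|_h\le3\kappa\|a\|_g$ for every $a$.*

*Proof.* Take an optimal decomposition $a=\operatorname{div}f+t$, and multiply $f_{xy}$ by $\min(\chi(x),\chi(y))$. The divergence of the new flow differs from $\chi a$ at $x$ by at most
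$$\chi(x)|t(x)|+\sum_y(\chi(x)-\chi(y))^+(|f_{xy}|+|f_{yx}|).$$
Now apply the three assumptions. ∎

Call $\tau\ge0$ *$h$-sparse* if $\tau(B(x,h(x)))\le1/4$ for every $x$. The next lemma shows that sparse vectors which nearly agree modulo integers must nearly agree.

**Lemma 3.3.** *If $\tau$ is $h$-sparse, $\tau'\ge0$, and $z$ is integral, then $[\tau-\tau']_h\le9\|\tau-\tau'-z\|_h$.*

*Proof.* Put $g=h/4$, and take an integral direct solution for $[z]_g$. Each unit $u$ of $z^+$ is either matched to a unit $v(u)$ of $z^-$ at cost $w_u=d(u,v(u))$, or left unmatched at cost $w_u=g(u)$.

A *chain* from $x$ is a sequence $u_1,\dots,u_k$ of units of $z^+$, of which only the last may be unmatched. Its gain is $\sum_i(w_{u_i}-d(v_{i-1},u_i))$, where $v_0=x$ and $v_i=v(u_i)$. The empty chain has gain zero. Let $\varphi(x)$ be the largest gain of a chain from $x$.

By complementary slackness, any optimal dual function bounds all gains from above, and closed chains have non-positive gain. Thus we may assume that the units in a chain are distinct. Moreover, $0\le\varphi\le g$, and $\varphi$ vanishes at unmatched units of $z^-$. The function $\varphi$ is Lipschitz. It satisfies $\varphi(u)\ge w_u+\varphi(v(u))$ for matched $u$, and $\varphi(u)\ge w_u$ for unmatched $u$. Hence $\langle\varphi,z\rangle=[z]_g$.

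We claim that
$$\varphi(x)\le2\sum_{u\in B(x,2g(x))}w_u .$$
This is clear if a best chain stays in the ball. Otherwise, let $u_i$ be its first unit outside the ball, and let $w$ be the total cost of the earlier units. By the triangle inequality, the gain on arrival at $u_i$ is at most $2w-d(x,u_i)$. The remaining gain is at most $g(u_i)\le g(x)+d(x,u_i)/4\le d(x,u_i)$. This proves the claim.

Since $d(x,u)<2g(x)$ implies $d(x,u)<h(u)$, sparsity gives $\langle\varphi,\tau\rangle\le\frac12[z]_g$. Therefore $[z]_g\le2[z-\tau]_g$, and
$$[z]_h\le8[z-\tau]_h\le8\|\tau-\tau'-z\|_h .$$
The result follows by subadditivity. ∎

## 4. Solving the Rounding Problem

Until Section 4.4, let $p\in\mathbb R_+^V$ have an integer total. The scenarios $q_s\in\mathbb Z_+^V$ have probabilities $\lambda_s>0$ and satisfy $q_s(V)\le p(V)-1$. We write $\lambda\{\cdot\}$ for probability over scenarios. The notation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

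Choose optimal flows $F_s$ for $M(q_s,p)$, and put

$$\sigma_s=p-q_s-\operatorname{div}F_s\ge0,\qquad c=\sum_s\lambda_s\operatorname{cost}F_s .$$

Thus $\sigma_s$ is the idle fleet in scenario $s$. Let $b_s(x)$ be the cost of the arcs of $F_s$ incident with $x$. Then $\|\operatorname{div}F_s\|_h\le b_s(\{h>0\})$. If $c=0$, every unbiased rounding has zero cost, so assume that $c>0$.

We first approximate $p$, at a sequence of levels, by an integer vector plus a sparse reserve. We then round $p$ to multiples of a small constant $\delta$. Finally, we double the grid spacing until it reaches one.

### 4.1. A Common Idle Reserve

Let $\Gamma\ge100$ be a constant, to be fixed in Lemma 4.4. Put $\varepsilon=1/(200\Gamma)$ and $\pi_l=\Gamma^{-l}$. Let $r_s(x)$ be the least radius of a closed ball about $x$ with $\sigma_s$-mass at least $\varepsilon$. Define

$$\rho_l(x)=\min\{t\ge0:\lambda\{r_s(x)>t\}\le\pi_l\}.$$

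Both $r_s$ and $\rho_l$ are Lipschitz. Let $L$ be the least integer with $\pi_L<\min_s\lambda_s$. Then $\rho_0=0$, $\rho_L=\max_sr_s$, and

$$\lambda\{r_s(x)>\rho_l(x)\}\le\pi_l,\qquad\lambda\{\rho_l(x)\le r_s(x)\le\rho_{l+1}(x)\}\ge\pi_l/2.\tag{2}$$

Perform the following construction independently for each *level* $l=1,\dots,L$. Put

$$G=(\rho_l-2\rho_{l-1})^+,\qquad g_s=\min\{G,\ (2r_s-\rho_l)^+,\ (2\rho_{l+1}-r_s)^+\}.$$

These functions are 3-Lipschitz, and $g_s\le r_s$. Where $g_s>0$, we have $r_s>\rho_l/2>\rho_{l-1}$. With the convention $0/0=0$, let

$$w_s=g_s/G,\qquad W=\sum_s\lambda_sw_s,\qquad\mu_s=\lambda_sw_s/W .$$

By (2), $W\ge\pi_l/2$ wherever $G>0$.

Draw independent trials $(s,U)$, where $s$ has distribution $\lambda$ and $U$ is uniform on $[0,1]$. A point $x$ accepts a trial if $U<w_s(x)$. If $G(x)>0$, let its *label* $s(x)$ be the scenario in its first accepted trial. This label has distribution $\mu_s(x)$.

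Next, choose $\zeta$ uniformly in $[1/4,1/2]$, and let $A_l=\{G>\zeta\rho_l\}$. Then

$$\rho_{l-1}<\tfrac38\rho_l\ \text{ on }A_l,\qquad\rho_l\le4\rho_{l-1}\ \text{ outside }A_l.\tag{3}$$

Starting from $Z_0=\tilde\tau_0=0$, define

$$Z_l(x)=q_{s(x)}(x),\qquad\tilde\tau_l(x)=\sum_s\mu_s(x)\sigma_s(x)\qquad(x\in A_l).$$

Outside $A_l$, keep the values from level $l-1$.

**Lemma 4.1.** *Let $\tilde X_l=\|p-Z_l-\tilde\tau_l\|_{\rho_l}$. Then $E\sum_l\pi_l\tilde X_l\lesssim c$, with a constant depending only on $\Gamma$.*

*Proof.* If $0\le u\le v$, then
$$v(x)\left|\frac{u(x)}{v(x)}-\frac{u(y)}{v(y)}\right|\le|u(x)-u(y)|+|v(x)-v(y)|.$$
Fix $l,x,y$ with $\rho_l(x)>0$, and put $\xi=d(x,y)/\rho_l(x)$. This inequality shows that $A_l$ separates $x$ and $y$ with probability at most $16\xi$.

Suppose that $G(x)>\rho_l(x)/4$, as is necessary for $x\in A_l$. Then $|w_s(x)-w_s(y)|\le24\xi$, and this difference vanishes outside a set of scenarios of probability at most $2\pi_{l-1}$. The labels agree unless $y$ rejects the first trial accepted by $x$, or accepts an earlier trial. Hence the probability that $x$ has label $s$ and $y$ does not is at most
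$$\frac{24\xi\lambda_s+48\xi\pi_{l-1}\mu_s(x)}{W(x)}\lesssim\frac{\xi\lambda_s}{\pi_l}.$$
This also bounds $(\mu_s(x)-\mu_s(y))^+$.

Now write
$$1_{A_l}(p-Z_l-\tilde\tau_l)=\sum_{s,s'}\chi_{ss'}(p-q_s-\sigma_{s'}),\qquad\chi_{ss'}=1_{A_l}1_{\{s(\cdot)=s\}}\,\mu_{s'} .$$
By these estimates, Lemma 3.2 applies to $\chi_{ss'}$ with $h=\rho_l$, $g=\min(g_s,g_{s'})/3$, and $\kappa\lesssim\lambda_s\lambda_{s'}/\pi_l^2$. Both $\sigma_s$ and $\sigma_{s'}$ are $g$-sparse. Lemma 3.3, applied in both directions with $z=\pm(q_{s'}-q_s)$, gives
$$\|p-q_s-\sigma_{s'}\|_g\lesssim(b_s+b_{s'})(\{g>0\}).$$
Summing over $s,s'$, the expected norm of the error on $A_l$ is $O(c_l/\pi_l)$, where $c_l=\sum_s\lambda_sb_s(\{g_s>0\})$.

Outside $A_l$, apply (3) and Lemma 3.2 with $g=\rho_{l-1}$ and $\kappa=16$. We obtain
$$E\tilde X_l\le48E\tilde X_{l-1}+O(c_l/\pi_l).$$

For fixed $s,x$, consider the levels at which $g_s(x)>0$. At all but the first, $r_s(x)/2<\rho_l(x)<2r_s(x)$, and $\rho_l(x)$ more than doubles between successive ones. There are therefore at most three such levels, so $\sum_lc_l\le6c$. Multiply the recurrence by $\pi_l$ and sum. ∎

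The vectors $\tilde\tau_l$ need not be sparse at scale $\rho_l$, so we delete some of their mass.

A *parcel* is a pair $(k,x)$ with $x\in A_k$. Its mass is $\tilde\tau_k(x)$. It is *current* at levels $k,\dots,k^*$, where $k^*+1$ is the next level with $x\in A_{k^*+1}$, or $k^*=L$ if there is none.

Let $t$ run through the integer powers of two in increasing order. A parcel is *mature* at $t$ if it has not been deleted earlier and
$$1000\rho_k(x)\le t\le\rho_{k^*}(x).$$
Each point has at most one mature parcel. Let $O_t$ be the mass vector of the mature parcels. Simultaneously delete all mature parcels at points $x$ with $O_t(B(x,t/1000))>2\varepsilon$.

Let $\tau_l(x)=0$ if the parcel current at $x$ at level $l$ is deleted at some $t\le\rho_l(x)$. Otherwise, let $\tau_l(x)=\tilde\tau_l(x)$. Put

$$e_l=p-Z_l-\tau_l,\qquad X_l=\|e_l\|_{\rho_l}.$$

We also need to combine different levels. For a Lipschitz function $0\le h\le\rho_L$ and a number $\theta\in[1/2,1]$, let
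$$l^h(x)=\min\{l:\rho_l(x)\ge\theta h(x)\}.$$
For any sequence of vectors $a_l$, write $a^h(x)=a_{l^h(x)}(x)$.

**Lemma 4.2.** *Let $K_0=10^6$. Then $\tau_l$ is $(\rho_l/K_0)$-sparse, and $\tau^h$ is $(h/K_0)$-sparse.*

*Proof.* Fix $x$, and let $u=\rho_l(x)$ or $u=h(x)$, respectively. We may assume that $u>0$. Every parcel $(k,y)$ contributing to $B(x,u/K_0)$ satisfies $\rho_{k-1}(y)\le2u$ and $\rho_{k^*}(y)\ge u/4$. It is not deleted at any $t\le u/4$.

Choose a power of two $t\in(u/8,u/4]$. The contributing parcels with $1000\rho_k(y)\le t$ are mature at $t$, survive, and lie within distance less than $t/1000$ of one another. Their total mass is at most $2\varepsilon$.

Every other contributing parcel has $\rho_k(y)>u/8000$, so $d(x,y)<\rho_k(y)/125$. By (3),
$$\rho_k(x)>\max\{2\rho_{k-1}(x),\ u/10^4\},\qquad\rho_{k-1}(x)\le3u.$$
At most 16 levels $k$ satisfy these inequalities. A scenario contributing to such a parcel has $r_s(y)>\rho_k(y)/2$, and hence $r_s(x)>\max\{\rho_{k-1}(x),u/K_0\}$. These scenarios have total probability at most $\pi_{k-1}$, and each has less than $\varepsilon$ idle mass in the ball. Since $\mu_s\le2\lambda_s/\pi_k$, level $k$ contributes at most $2\Gamma\varepsilon$.

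The total is at most $(2+32\Gamma)\varepsilon\le1/4$. ∎

Applying Lemma 3.3 with $z=q_s-Z^h$ now gives

$$[\tau^h-\sigma_s]_h\le9K_0\big(\|e^h\|_h+b_s(\{h>0\})\big).\tag{4}$$

**Lemma 4.3.** *Consider finitely many Lipschitz functions $0\le h\le\rho_L$, with weights $\omega_h\ge0$. Put $\kappa_l=\max_x\sum_h\omega_h1_{\{h(x)>\rho_{l-1}(x)\}}$. If $\theta$ is uniform on $[1/2,1]$, then for any vectors $a_l$,*
$$\sum_h\omega_hE_\theta\|a^h\|_h\le24\sum_{l\ge1}\kappa_l\|a_l\|_{\rho_l}.$$

*Proof.* Level zero contributes nothing. For $l\ge1$, let $\chi=1_{\{l^h=l\}}$. If $\chi(x)=1$, then $\rho_{l-1}(x)<h(x)\le2\rho_l(x)$. If also $\chi(y)=0$, then $\theta h(x)$ lies within $2d(x,y)$ of an endpoint of $(\rho_{l-1}(x),\rho_l(x)]$, on the inner side. This has probability at most $8d(x,y)/h(x)$. Apply Lemma 3.2 with $\kappa=8\kappa_l$. ∎

We can now bound the cost of the deletions.

**Lemma 4.4.** *If $\Gamma$ is a sufficiently large absolute constant, then $E\sum_l\pi_lX_l\lesssim c$.*

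*Proof.* Fix the outcome of the construction. If a parcel at $x$ is deleted at $t$, then (3) and maturity give

$$\rho_i(x)<t\quad\Longrightarrow\quad\rho_{i+1}(x)\le\max\{4\rho_i(x),\ t/1000\}.\tag{5}$$

Define its deletion level as $l=\min\{i:\rho_i(x)\ge t\}$. Let $D$ be the sum, over deleted parcels, of $\pi_lt$ times the mass. At each level $i\ge l$ at which the parcel is current, $\rho_i(x)\le4^{i-l+1}t$. Therefore

$$\sum_i\pi_iX_i\le\sum_i\pi_i\tilde X_i+8D.\tag{6}$$

Let $U_{s,t}$ consist of the points with a parcel deleted at $t$ whose deletion level satisfies $\rho_l(x)\le r_s(x)\le\rho_{l+1}(x)$. By (2),
$$D\le2\sum_{s,t}\lambda_s\,t\,O_t(U_{s,t}).$$
For non-empty $U=U_{s,t}$, put $u=t/1000$ and
$$h=h_{s,t}=(t/100-d(\cdot,U))^+,\qquad\psi=\min\{u,\ (2u-d(\cdot,U))^+\}.$$
Since $r_s\ge t$ on $U$, we have $\psi\le h\le r_s$.

We first show that $\tau^h\ge O_t$ on $\{\psi>0\}$. There, $4u\le\theta h\le t/100$. A mature parcel at such a point $y$ is therefore current at level $l^h(y)$. By (3), $\rho_{l^h(y)}(y)<t$, so the parcel is still counted at that level.

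Choose a maximal subset of $U$ with pairwise distances at least $2u$. The balls of radius $u$ about its points are disjoint, and each has $O_t$-mass greater than $2\varepsilon$. The balls of radius $4u$ cover $\{\psi>0\}$, and each has $\sigma_s$-mass less than $\varepsilon$. Hence $\langle\psi,\sigma_s\rangle\le\frac12\langle\psi,O_t\rangle$, and

$$\tfrac12uO_t(U)\le\langle\psi,\tau^h-\sigma_s\rangle\le[\tau^h-\sigma_s]_h.\tag{7}$$

Next, for fixed $s,y$, at most seven values of $t$ have $h_{s,t}(y)>0$. Otherwise, two of them satisfy $t'\ge100t$. Choose $x\in U_{s,t}$ and $x'\in U_{s,t'}$ with $d(x,x')<(t+t')/100$, and let $l$ be the deletion level at $x$. Since $\rho_l(x)<4t$, we have $\rho_l(x')<t'/16$. By (5), $\rho_{l+1}(x')\le t'/4$. This gives the contradiction
$$t'\le r_s(x')\le\rho_{l+1}(x)+d(x,x')\le\rho_{l+1}(x')+2d(x,x')<t'.$$

Finally, suppose that $h_{s,t}(y)>\rho_{i-1}(y)$. A point $x\in U_{s,t}$ nearest to $y$ has $\rho_{i-1}(x)<t/100$. Two applications of (5) give
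$$\rho_{i+1}(y)\le\rho_{i+1}(x)+t/100\le17t/100<r_s(y).$$
Thus the family $h_{s,t}$, with weights $\lambda_s$, has $\kappa_i\le7\pi_{i+1}$ in Lemma 4.3.

Combining this with (4) and (7), and averaging over $\theta$, yields
$$D\le C_0\Big(c+\Gamma^{-1}\sum_i\pi_iX_i\Big),$$
where $C_0$ does not depend on $\Gamma$. Fix $\Gamma\ge\max(100,16C_0)$. The result follows from (6) and Lemma 4.1. ∎

The next theorem collects the properties needed for rounding.

**Theorem 4.1.** *Let $K=2K_0$. One can construct $(\rho_l/K)$-sparse vectors $\nu_l$, with $\nu_0=0$, that have the following properties.*

*(i) If $Y_l=\|p-Z_l-\nu_l\|_{\rho_l}+\langle\rho_{l-1},|\nu_l-\nu_{l-1}|\rangle$, then $E\sum_{l\ge1}\pi_lY_l\lesssim c$.*

*(ii) For each $s$, there are a vector $\sigma'_s=\sigma_s+\operatorname{div}F'_s\ge0$ and levels $k_s(x)$ such that*
$$E\sum_s\lambda_s\Big(\operatorname{cost}F'_s+\sum_xr_s(x)\big(\nu_{k_s(x)}(x)-\sigma'_s(x)\big)^+\Big)\lesssim c .$$
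*The closed ball of radius $3r_s(x)$ about any $x$ has $\sigma'_s$-mass at least $\varepsilon$. If $r_s(x)>0$, then $\rho_{k_s(x)-1}(x)<r_s(x)\le2\rho_{k_s(x)}(x)$.*

*Proof.* Given $\nu_{l-1}$, let $h=\rho_{l-1}/(10K_0)$. Take a direct optimal decomposition $\tau_l-\nu_{l-1}=\operatorname{div}f+t$ for $\|\cdot\|_h$, and let $X'_l$ be its value. Put $\nu_l=\tau_l-\operatorname{div}f\ge0$.

Mass arriving at $y$ has moved at most $3h(y)$. Thus the mass of $\nu_l$ in $B(x,\rho_l(x)/K)$ comes from $B(x,\rho_l(x)/K_0)$, which proves sparsity. Lemma 3.3 gives
$$X'_l\le X'_{l-1}+18(X_l+X_{l-1}),\qquad X'_0=0.$$
Hence $E\sum_l\pi_lX'_l\lesssim c$. Since $\nu_l-\nu_{l-1}=t$ and $\|\nu_l-\tau_l\|_{\rho_l}\le X'_l$, part (i) follows.

Apply Lemma 4.3 to the functions $r_s$, with weights $\lambda_s$, and to the sequences $e_l$ and $\nu_l-\tau_l$. Here $\kappa_l\le\pi_{l-1}$. By (4), some $\theta$ satisfies
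$$\sum_s\lambda_s[\nu^{r_s}-\sigma_s]_{r_s}\lesssim c+\sum_l\pi_l(X_l+X'_l).$$
Let $k_s=l^{r_s}$, and let $F'_s$ be a direct optimal flow for $[\nu^{r_s}-\sigma_s]_{r_s/2}$. Passing from $\sigma_s$ to $\sigma'_s$ moves mass from $y$ to $z$ only if $d(y,z)\le r_s(z)/2$, which implies $d(y,z)\le r_s(y)$. Mass initially within $r_s(x)$ of $x$ therefore stays within $3r_s(x)$ of $x$. ∎

### 4.2. Rounding to a Fixed Grid

Fix $\Lambda=100K$ and $N=10\Lambda/\varepsilon$. Let $\delta\le N^{-2}$ be a fixed power of $1/2$.

Put $R_j=\Lambda^jR_0$ for every integer $j$. Choose $R_0>0$ so that $R_0|V|\le c$ and $R_0$ is less than every positive distance. Choose $J$ so that $R_{J-2}$ exceeds the diameter. We call $j$ a *height*. Define

$$l_j(x)=\min\{l\le L:\rho_l(x)>R_{j-1}\},\qquad\omega_j(x)=\lambda\{r_s(x)>R_{j-1}\},$$

with $l_j(x)=L+1$ if the set is empty. Then $\omega_j(x)\le\pi_{l-1}$ for $1\le l\le l_j(x)$, and $\omega_j(x)=0$ if $l_j(x)=L+1$.

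We build a circulation from three ingredients.

**Hubs.** Let $V_0=V$. For $j\ge1$, scan $V_{j-1}$ in increasing order of
$$\Omega_j(v)=\lambda\{r_s(v)>3R_{j-1}\}.$$
Keep $v$ in $V_j$ if it is at distance at least $R_j$ from all points already kept. A kept point is its own parent. Any other point takes as its parent a previously kept point at distance less than $R_j$.

The points of $V_j$ are the *hubs* at height $j$. Let $x_j\in V_j$ be the ancestor of $x$. Then

$$d(x,x_j)<2R_j,\qquad\Omega_j(x_j)\le\Omega_j(x_{j-1})\le\omega_j(x).\tag{8}$$

**Groups.** Put $\nu_{L+1}=0$ and $\eta_{-1}=0$. For $j\ge0$, let
$$\eta_j(x)=\min\{\nu_l(x):l_{j-2}(x)\le l\le l_j(x)\},\qquad\bar\eta_j=\max(\eta_{j-1},\eta_j).$$
Note that $\eta_{J-1}=\eta_J=0$, and that

$$\bar\eta_j(x)\le\nu_l(x)\qquad\text{if }l_{j-2}(x)\le l\le l_{j-1}(x).\tag{9}$$

Given $z$, let $l$ be the first level with $\rho_l(z)>R_{j-2}/2$, or $L+1$ if there is none. This level satisfies the condition in (9) throughout $B(z,R_{j-2}/(2K))$. By sparsity,

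$$\bar\eta_j(B(z,50R_{j-3}))\le1/4.\tag{10}$$

We form nested partitions of $V$ into *groups*, starting with singletons. A group $I$ is *heavy* at height $j$ if $\bar\eta_j(I)\ge N\delta$, and *light* otherwise. At height $j$, while the light groups meeting some ball $B(z,R_j)$ have total $\bar\eta_j$-mass at least $N\delta$, merge them.

A merged group is heavy, so it is not merged again at that height. Hence groups at height $j$ have diameter at most $3R_j$. In any ball of radius $R_j$, the points of light groups have total $\bar\eta_j$-mass less than $N\delta$. Let $v(I)$ minimize $\Omega_j$ over $\{x_j:x\in I\}$.

**Links.** Take optimal decompositions $p-Z_l-\nu_l=\operatorname{div}f_l+t_l$ for $\|\cdot\|_{\rho_l}$, with $f_0=0$ and $t_0=p$. Put $a_l=t_l+\nu_l$ and $Y_0=0$.

**Lemma 4.5.** *For $1\le l\le L$, one can sample a non-negative flow $D_l$ such that $\operatorname{div}D_l\equiv a_{l-1}-a_l\pmod 1$ and*
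$$E\sum_{x,y}D_l(x,y)\big(d(x,y)+\rho_{l-1}(x)+\rho_{l-1}(y)\big)\lesssim Y_{l-1}+Y_l .$$

*Proof.* Let $a=a_{l-1}-a_l$ and $f=f_l-f_{l-1}$. Then $a-\operatorname{div}f$ is integral, and $\operatorname{cost}f+\langle\rho_{l-1},|a|\rangle\le Y_{l-1}+Y_l$. Add a source that sends $a(x)$ to each $x$, and apply Lemma 3.1 with unit spacing. The rounding errors $a',f'$ satisfy $a'=\operatorname{div}f'$ and $a'\equiv a\pmod1$. Moreover, $E|a'|\le2|a|$ and $E|f'|\le2|f|$. Decompose $f'$ into paths and cycles, discard the cycles, and replace each path by one arc. ∎

Call the arcs of $D_l$ *links* of level $l$. The height of a link $(x,y)$ is the least $j$ with
$$R_{j-1}\ge d(x,y)+\rho_{l-1}(x)+\rho_{l-1}(y).$$
This height lies between $1$ and $J$, and it satisfies $l\le\min\{l_j(x),l_j(y)\}$. Let $T_j$ be $p-\eta_j$ minus the divergence of all links of height at most $j$.

**The circulation.** The nodes are a root, the hubs $(v,j)$, the groups $(I,j)$, and a junction $(I,j)'$ for each group with $j<J$. Values may be negative. The arcs are as follows.

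1. The root sends $p(x)$ to the hub $(x,0)$. The unique hub at height $J$ sends $p(V)$ to the root.
2. For $j<J$, a *vertical* arc from $(v,j)$ to its parent carries $\sum_{x:x_j=v}T_j(x)$.
3. Two *group* arcs run from $(I,j)$ to $(I,j)'$, and from $(I,j)'$ to the group containing $I$ at height $j+1$. They carry $\eta_{j-1}(I)$ and $\eta_j(I)$, respectively. An *exchange* arc from $(v(I),j)$ to $(I,j)'$ carries the difference.
4. *Horizontal* arcs join hubs at the same height $j$. Each link $(x,y)$ of height $j$ gives an arc from $x_j$ to $y_j$ with the same value. Each $x\in I$ gives an arc from $x_j$ to $v(I)$ with value $\eta_j(x)-\eta_{j-1}(x)$. Loops are omitted.

Flow is conserved at every node. Horizontal arcs at height $j$ have length at most $7R_j$, and there are none at height zero.

At each height $j$, push flow around cycles of horizontal arcs until those with values outside $\delta\mathbb Z$ form a forest. We can do this without increasing

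$$\sum_{e=(v,v')}(\Omega_j(v)+\Omega_j(v'))\operatorname{dist}(\text{value of }e,\ \delta\mathbb Z),\tag{11}$$

because this expression is concave until another value reaches $\delta\mathbb Z$. Now apply Lemma 3.1 to the whole circulation. Let $P(x)$ be the rounded value on the arc from the root to $(x,0)$.

**Theorem 4.2.** *The vector $P$ rounds each entry of $p$ to an adjacent multiple of $\delta$. It satisfies $EP=p$, $P(V)=p(V)$, and $E\sum_s\lambda_sM(q_s,P)\lesssim c$.*

*Proof.* Only the cost bound requires proof. Let $w$ be the circulation minus its rounding. Fix a scenario $s$, and write $r=r_s$ and $\sigma'=\sigma'_s$. By duality,

$$M(q_s,P)\le\operatorname{cost}F_s+\operatorname{cost}F'_s+\max_{\varphi}\langle\varphi,p-P-\sigma'\rangle,\tag{12}$$

where $\varphi\ge0$ is Lipschitz. We bound the last term by a quantity that does not depend on $\varphi$.

*Step 1: Node potentials.* Define
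$$\Phi(v,j)=(\varphi(v)-40R_j)^+,\qquad\Phi(I,j)=\big(\max_I\varphi-10R_j\big)^+ .$$
Give the junction $(I,j)'$ the potential $\Phi(v(I),j)$. The *drop* of an arc is its tail potential minus its head potential, and its *contribution* is $w_e$ times its drop. Exchange arcs have zero drop. By (8) and the diameter bound, vertical arcs and group arcs have non-negative drop.

Since $w$ is a circulation, $\langle\varphi,p-P\rangle$ equals the total contribution of the arcs not incident with the root, up to an error of $O(R_0|V|)$.

For $x\in I$, let $\Delta_j(x)$ be the sum of the drops on the two group arcs of $(I,j)$. These quantities telescope, so $\sum_j\Delta_j\le\varphi$. Moreover,

$$\min\{\varphi(x),7R_{j+1}\}-10R_j\le\Delta_j(x)\le10R_{j+1},\qquad\Delta_j(x)>0\ \Rightarrow\ \varphi(x)>7R_j.\tag{13}$$

*Step 2: Group arcs.* Their rounded values are non-negative. Hence $w_e\le\min\{\delta,\bar\eta_j(I)\}$ on both arcs of $(I,j)$. Put $\xi_j=1/N$ on heavy groups and $\xi_j=1$ on light groups. The group arcs at height $j$ then contribute at most $\langle\Delta_j,\xi_j\bar\eta_j\rangle$. Write
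$$\xi_j\bar\eta_j-\sigma'=u_j-z_j,\qquad u_j=\xi_j(\bar\eta_j-\sigma')^+,\qquad z_j=\sigma'-\xi_j\min(\sigma',\bar\eta_j)\ge0 .$$
Let $S_j=\langle\Delta_j,z_j\rangle$, and let $H_j$ be the contribution of the vertical and horizontal arcs at height $j$. Both $H_0$ and $\langle\Delta_0,u_0\rangle$ are $O(R_0|V|)=O(c)$. Therefore

$$\langle\varphi,p-P-\sigma'\rangle\le O(c)+\sum_{j=1}^{J-1}\big(H_j+\langle\Delta_j,u_j\rangle\big)-\sum_{j=0}^{J-1}S_j.\tag{14}$$

If a subset of an open ball of radius $R_j$ has $\sigma'$-mass at least $\varepsilon$, then its $z_j$-mass is at least

$$(1-1/N)\varepsilon-N\delta\ge\varepsilon/2.\tag{15}$$

*Step 3: Terms cancelled by idle vehicles.* Call a hub $(v,j)$ *quiet* if $r(v)\le3R_{j-1}$, and *exposed* otherwise. Vertical drops at height $j$ are at most $41R_{j+1}$, and horizontal drops are at most $7R_j$ in absolute value. Such a drop is non-zero only if every endpoint at height $j$ has $\varphi>33R_j$.

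Suppose that $k$ quiet hubs at height $j$ have $\varphi>33R_j$. The horizontal arcs with $w_e\ne0$ form a forest. Hence the vertical arcs from quiet hubs, together with the horizontal arcs between quiet hubs, contribute at most $42k\delta R_{j+1}$.

The closed balls of radius $9R_{j-1}$ about these $k$ hubs are disjoint. Each has $z_j$-mass at least $\varepsilon/2$, by Theorem 4.1(ii) and (15). By (13), $\Delta_j\ge20R_j$ on each ball. Thus $S_j\ge10k\varepsilon R_j$, and the contribution is at most $S_j/2$.

Next, consider the points with $r(x)\le2R_{j-3}$ and $\Delta_j(x)>0$. Choose a maximal subset with pairwise distances at least $13R_{j-3}$, and let $k'$ be its size. By (10) and the bound for light groups, these points contribute at most
$$10R_{j+1}\,k'\Big(N\delta+\frac1{4N}\Big)\le\tfrac54k'\varepsilon R_j$$
to $\langle\Delta_j,u_j\rangle$. The closed balls of radius $6R_{j-3}$ about the chosen points are disjoint. Each has $z_{j-1}$-mass at least $\varepsilon/2$, and $\Delta_{j-1}\ge6R_j$ on each. Hence $S_{j-1}\ge3k'\varepsilon R_j$, and this contribution is at most $S_{j-1}/2$.

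Let $\mathcal E_j(s)$ be the set of vertical and horizontal arcs at height $j$ that have an exposed endpoint at that height. Inequality (14) now gives

$$\max_\varphi\langle\varphi,p-P-\sigma'\rangle\lesssim c+\sum_{j\ge1}R_j\sum_{e\in\mathcal E_j(s)}|w_e|+\sum_{j\ge1}R_j\sum_{x:\,r(x)>2R_{j-3}}(\bar\eta_j-\sigma')^+(x).\tag{16}$$

*Step 4: The last sum in (16).* If $r(x)>2R_{j-3}$, then $l_{j-2}(x)\le k_s(x)$. By (9),
$$\bar\eta_j(x)\le\nu_{k_s(x)}(x)+\sum_{i:\,R_{j-3}<\rho_{i-1}(x)<r(x)}|\nu_i-\nu_{i-1}|(x).$$
Summing geometric series in $j$ bounds the last sum in (16) by a constant times
$$\sum_xr(x)\big(\nu_{k_s(x)}(x)-\sigma'(x)\big)^++\sum_{i,x}1_{\{r(x)>\rho_{i-1}(x)\}}\,\rho_{i-1}(x)\,|\nu_i-\nu_{i-1}|(x).$$
By (2) and Theorem 4.1, its expected average over $s$ is $O(c)$.

*Step 5: The exposed arcs.* A hub is exposed with probability $\Omega_j(v)$. If $l_j(x)=L+1$, then $\Omega_j(x_j)=0$ by (8), and the hub of the group of $x$ is also never exposed. Otherwise, let $l=l_j(x)\le L$. Every link at $x$ of height at most $j$ has level at most $l$. By Lemma 4.5, $T_j(x)$ is therefore congruent modulo one to
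$$T'_j(x)=t_l(x)+\big(\nu_l(x)-\eta_j(x)\big)+\operatorname{div}\big(\text{links of level}\le l\text{ and height}>j\big)(x).$$

By Lemma 3.1, (8), and (11), it suffices to bound

$$\sum_{j\ge1}\ \sum_{x:\,l_j(x)\le L}R_j\,\omega_j(x)\big(|T'_j(x)|+|\eta_j-\eta_{j-1}|(x)\big)+\sum_{\text{links}}R_{\text{height}}\;\pi_{\text{level}-1}\cdot\text{value}.\tag{17}$$

The second sum has expectation $O(\sum_l\pi_lY_l)$ by Lemma 4.5. Up to a constant, it also bounds the link terms in $T'_j$, since a link occurs there only below its own height.

The term $t_l(x)$ occurs only when $R_{j-1}<\rho_l(x)$, and then $\omega_j(x)\le\pi_{l-1}$. Its total is $O(\pi_{l-1}\rho_l(x)|t_l(x)|)$.

Finally, both $\nu_l(x)-\eta_j(x)$ and $|\eta_j-\eta_{j-1}|(x)$ are at most
$$\sum_{l_{j-3}(x)<i\le l_j(x)}|\nu_i-\nu_{i-1}|(x).$$
Each index $i$ in this sum has $R_{j-4}<\rho_{i-1}(x)$ and $\omega_j(x)\le\pi_{i-1}$. Its total over $j$ is $O(\pi_{i-1}\rho_{i-1}(x)|\nu_i-\nu_{i-1}|(x))$.

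Thus (17) has expectation $O(c)$ by Theorem 4.1(i). Combining this with (12) and (16) completes the proof. ∎

### 4.3. Doubling the Grid Spacing

The preceding argument needs the grid spacing to be much smaller than the idle mass $\varepsilon$. The remaining steps use a matching argument instead.

**Theorem 4.3.** *If $2p$ is integral, then one can sample an unbiased rounding $P$ of $p$ with $E\sum_s\lambda_sM(q_s,P)\lesssim c$.*

*Proof.* Choose the flows $F_s$ to be half-integral. Then $r_s(x)$ is the distance from $x$ to the support of $\sigma_s$. In Section 4.1, $g_s(x)>0$ now implies $\sigma_s(x)=0$. Hence $\tilde\tau_l=0$, and Lemma 4.1 gives integer vectors $Z_l$ with
$$E\sum_l\pi_lX_l\lesssim c,\qquad X_l=\|p-Z_l\|_{\rho_l}.$$

Let $U_0$ be the set of points at which $p$ is not integral. Its size is even. We pair its points in rounds. Round $l\le L$ has two steps.

1. Call two unpaired points $x,y$ *eligible* if
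$$d(x,y)\le\min\{\rho_{l-1}(x)+\rho_{l-1}(y),\ \rho_l(x),\ \rho_l(y)\}.$$
Repeatedly pair the closest two eligible points.
2. On the remaining points, choose a matching that minimizes its length plus one quarter of the sum of $\rho_l$ over the unmatched points. Let $U_l$ be the set left unmatched.

In round $L+1$, repeatedly pair the closest two remaining points.

A pair formed in round $l\le L$ has length at most $\rho_l$ at either endpoint. For Step 2, this follows from $d(x,y)\le(\rho_l(x)+\rho_l(y))/4$.

Let $\Psi_l$ be the total length of the pairs formed by the end of round $l$, plus $\sum_{x\in U_l}\rho_l(x)$. We claim that

$$\Psi_l\le5\Psi_{l-1}+8X_l.\tag{18}$$

After Step 1, the pairs have total length at most $\Psi_{l-1}$. Take a half-integral optimal decomposition $p-Z_l=\operatorname{div}f+t$. Regard $t(x)$ as flow on an edge of length $\rho_l(x)$ from $x$ to an extra vertex. The edges with non-integral flow have total length at most $2X_l$. Within $V$, they have odd degree exactly on $U_0$.

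Add the pairs formed so far. The odd points of $V$ are now exactly the unpaired points. They can be joined to one another, or to the extra vertex, by edge-disjoint paths. Shortcutting these paths shows that the optimum in Step 2 is at most $2X_l+\Psi_{l-1}$. This proves (18), and hence $E\sum_l\pi_l\Psi_l\lesssim c$.

In each pair, round a uniformly chosen endpoint up and the other down. This is an unbiased rounding.

Fix $s$. A point $x$ paired in round $l$ is *covered* if $r_s(x)\le\rho_{l-1}(x)$. Every point paired in round $L+1$ is covered. On average over $s$, the pairs with an uncovered endpoint have total length at most $2\sum_l\pi_{l-1}\Psi_l$.

For a covered point, let $i(x)=\min\{i:r_s(x)\le\rho_i(x)\}$ and $z(x)=\rho_{i(x)}(x)$. Then $x\in U_{i(x)}$. By (2), the average over $s$ of $\sum_xz(x)$ is at most $\sum_l\pi_{l-1}\Psi_l$.

Let each covered point claim a nearest point in the support of $\sigma_s$. Order the claimants of each point by the time at which they were paired, breaking ties arbitrarily. Suppose that $x$ is immediately followed by $x'$. Then $d(x,x')\le z(x)+z(x')$. We show that the pair containing $x$ has length at most $2(z(x)+z(x'))$.

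Let $l$ be its round. If $l=L+1$, its length is at most $d(x,x')$. Otherwise, its length is at most $\rho_l(x)$, and there are three cases.

- If $i(x')\ge l$, then $\rho_l(x)\le z(x')+d(x,x')$.
- If $\min\{\rho_l(x),\rho_l(x')\}<d(x,x')$, then $\rho_l(x)\le2d(x,x')$.
- Otherwise, $x$ and $x'$ are eligible in round $l$, and both are unpaired until $x$ is paired. Thus $x$ is paired in Step 1, at distance at most $d(x,x')$.

To serve $q_s$, undo the rounding on every pair except those whose endpoints are both last claimants. In each exceptional pair, supply the endpoint that was rounded down with half a vehicle from the point it claims. These claimed points are distinct, and each has $\sigma_s\ge1/2$. The resulting vector is at least $p-\sigma_s$, so applying $F_s$ meets the demand. The preceding estimates show that the expected average cost is $O(c)$. ∎

### 4.4. The Complete Algorithm

We now return to the model of Section 2.

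**Algorithm 4.1.** (Rounds $p$ for a given list of scenarios.)

1. Join depots $i,k$ by an edge of length $d(i,k)$. Attach a point $i'$ to $i$ by an edge of length $\beta_i$, taking $i'=i$ if $\beta_i=0$. Join a further point $o$ to each depot $k$ by an edge of length $\gamma_k$. Let $V$ be the resulting shortest-path metric.
2. Place the demands at the depots, and place $p_i$ at $i'$. Place at least $1+\max_sq_s(V)$ vehicles at $o$, choosing the amount so that the total is an integer.
3. Round to multiples of $\delta$ using Theorem 4.2.
4. For $\delta'=\delta,2\delta,\dots,1/2$, divide the current fleet and all demands by $2\delta'$, apply Theorem 4.3, and scale back.
5. Return the entries at $1',\dots,m'$.

*Proof of Theorem 2.1.* In $V$, the distance from $o$ to $k$ is $\gamma_k$. The distance from $i'$ to $k$ is $\beta_i+d(i,k)$ unless a shortest path passes through $o$, in which case hiring is no more expensive. Thus $M$ equals $Q$ whenever the supply at $o$ is at least the total demand.

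Each step of Algorithm 4.1 preserves expectations and the total supply, and no entry crosses an integer. The entry at $o$ is rounded up or down, so the same is true of the total number of owned vehicles. The output is therefore an unbiased rounding.

There are $1+\log_2(1/\delta)$ rounding steps, and each multiplies the expected cost by at most an absolute constant. Since $\delta$ is absolute, this proves the inequality in (b).

The numbers of levels, relevant deletion scales, and heights are polynomial in the input length. The computations consist of linear programs, minimum-cost flows and matchings, and greedy selections, on rational numbers of polynomial length. The trials in Section 4.1 can be conditioned on labeling a new point, so at most $|V|$ are needed per level. Each random choice has polynomially many relevant outcomes, with rational probabilities. The expected running time is therefore polynomial.

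For (a), note that the existence argument does not require rational data. First consider the finitely many $q$ whose entries are at most $\bar p=\lceil\sum_ip_i\rceil$. The distributions of unbiased roundings form a compact convex set. For every distribution over these $q$, some unbiased rounding makes the average of
$$E\,Q(q,P)-C\,Q(q,p)$$
non-positive. By the minimax theorem, one unbiased rounding makes it non-positive for all these $q$. Once $q_k\ge\bar p$, an additional request at $k$ adds exactly $\gamma_k$ to both $Q(q,p)$ and $Q(q,P)$. Taking $C\ge1$ extends the inequality to every $q$. ∎

## 5. Discussion

The rounding in Theorem 2.1(a) does not depend on the demand distribution. Its guarantee therefore holds if that distribution is misspecified, or is chosen adversarially before the fleet is drawn. Unbiasedness also preserves every linear purchase budget in expectation.

No such theorem holds for arbitrary service costs. Consider four depots with half a vehicle each. For each pair of depots, introduce a customer who can be served at zero cost from that pair, and at unit cost otherwise. The fractional fleet serves any one customer at zero cost, but every rounding leaves some pair empty.

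The result has three limitations. The constant $C$ is far too large to be of practical use. Part (a) is an existence statement, and our polynomial-time algorithm requires an explicit list of scenarios. Finally, $C$ multiplies the whole operating cost. We do not know whether hiring and variable costs can also be preserved exactly, so that only the transfer cost increases.
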